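\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,float}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumptionP}{Assumption P}
\newtheorem*{assumptionS}{Assumption S}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prox}{{\rm Prox}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\Id}{{\rm Id}}

\begin{document}

\title{\bf A One-Inequality Proof of the Finite Convergence of Adaptive Sieving with Application to Convex Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Yuan, Chang, Sun and Toh that adaptive sieving (AS) and its enhanced variant (EAS) reach a prescribed KKT accuracy after finitely many inexact reduced solves. The proof rests on one elementary inequality, which also yields the optimality certificate of EAS. Read literally, the original theorem is false for some regularizers. We prove it, for the unchanged algorithms, for every regularizer for which it is true. After a one-line safeguard, which affects only runs that would have returned an inaccurate answer, the same proof covers all closed proper convex regularizers.
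\end{abstract}
\noindent\textbf{Keywords:} Adaptive sieving, finite convergence, KKT residual, structured sparsity, convex clustering.\\[3pt]
\textbf{AMS subject classification:} 90C06, 90C25, 90C46

\section{Introduction and Related Work}

Convex clustering \cite{chi,hocking} groups the columns of a data matrix $A\in\R^{d\times N}$ by solving
\begin{equation}\label{eq:cc}
\min_{X\in\R^{d\times N}}\quad \frac12\sum_{i=1}^N\|X_{:i}-A_{:i}\|^2+\lambda\sum_{(i,j)\in\mathcal E}w_{ij}\|X_{:i}-X_{:j}\|_q ,
\end{equation}
where $\mathcal E$ is the edge set of a graph, $w_{ij}>0$, $\lambda>0$ and $q\ge1$. When there are few clusters, many of the penalized differences vanish at the solution, and knowing which ones would leave a much smaller problem. The same holds for many problems of the form
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\quad F_\lambda(x):=f(x)+\lambda p(Bx),
\end{equation}
with $f$ convex and differentiable, $p:\R^m\to(-\infty,+\infty]$ closed, proper and convex, and $B\in\R^{m\times n}$.

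Adaptive sieving guesses a set of zeros, solves the resulting small problem approximately, and releases the indices that violate optimality. It belongs to the family of working-set methods \cite[Section 6.1]{bach} and was introduced for $B=\Id$ by Lin, Yuan, Sun and Toh \cite{lin}. Yuan, Chang, Sun and Toh \cite{ycst} extended it to general $B$ through the AS and EAS algorithms. Their main result \cite[Theorems 2 and 4]{ycst} states that both algorithms terminate, that EAS needs no more iterations than AS, and that the output has KKT residual at most the tolerance $\epsilon$ of the reduced solves.\footnote{All statement numbers, equation numbers and comments concerning \cite{ycst} refer to its arXiv version of August 2021.} They deduce it from a theorem on violated indices and a theorem on optimality certificates. These two are proved separately, through the KKT systems of several auxiliary problems.

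The closest later work is by Yuan, Lin, Sun and Toh \cite[Theorem 1]{ylst}. For $B=\Id$, they sieve by the support of the proximal residual and prove termination from the monotonicity of the subdifferential. We borrow both ideas. Sieving has also been developed for least-squares constraints \cite{li}, overlapping groups \cite{bai} and linear programs \cite{chen}. These papers concern other algorithms, and we know of no other proof of the theorem of \cite{ycst}.

Our contributions are the following.
\begin{itemize}
\item We derive the main result of \cite{ycst} from one inequality (Lemma \ref{lem:key} and Theorem \ref{thm:main}). The proof needs no auxiliary KKT system, no multiplier for the sparsity constraints, no projection problem and neither of the two standing assumptions of \cite{ycst}.
\item The accuracy claim of \cite{ycst} is false under its stated assumptions alone, so it cannot be proved verbatim. Among the regularizers allowed there, it holds exactly for those whose subdifferentials are Cartesian products (Theorems \ref{thm:main} and \ref{thm:sharp}). This includes convex clustering as treated there. With a safeguard it holds for every $p$.
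\item The same inequality gives the certificate theorem \cite[Theorem 3]{ycst}, with a better constant for exact solves and a corrected one for inexact solves (Theorem \ref{thm:cert}).
\end{itemize}

Section 2 contains the algorithms and the proofs, and Section 3 specializes them to \eqref{eq:cc}. Section 4 shows that the two corrections are necessary. Section 5 concludes.

\medskip
\textbf{Notation}. We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and spectral norms. Vectors in $\R^m$ are split into $k$ fixed blocks, $y=(y_1,\dots,y_k)$. The blocks are scalars in \cite[Section 2]{ycst} and correspond to edges in \cite[Section 3]{ycst}. For $I\subseteq[k]$ with complement $I^c$, the symbols $y_I$ and $B_{I:}$ select blocks and block rows, and $B_{I\gamma}$ further selects the columns $\gamma\subseteq[n]$. For $C\subseteq\R^m$ we put $C_I=\{z_I\mid z\in C\}$ and $C_j=C_{\{j\}}$. Empty vectors and matrices have norm zero. For a closed proper convex function $g$, $\Prox_g(a)$ is the unique point $b$ with $a-b\in\partial g(b)$.

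\section{A Convergence Analysis of Adaptive Sieving for Structured Sparsity}

Fix $\lambda>0$ and $\epsilon>0$. As in \cite{ycst}, accuracy is measured by the KKT residual
\[
R_\lambda(x,y,u):=\big(\nabla f(x)+B^Tu,\;\; y-\Prox_{\lambda p}(y+u),\;\; Bx-y\big).
\]
Given $x$ and $u$, we always abbreviate
\[
y=Bx,\qquad C=\partial(\lambda p)(y),\qquad e=\nabla f(x)+B^Tu,\qquad r=y-\Prox_{\lambda p}(y+u),
\]
so that $\|R_\lambda(x,y,u)\|^2=\|e\|^2+\|r\|^2$. The next two assumptions are in force only where they are named.

\begin{assumptionP}
For every $y\in\R^m$, the set $C=\partial(\lambda p)(y)$ equals $C_1\times\dots\times C_k$.
\end{assumptionP}

\begin{assumptionS}
For every $y\ne0$, the set $(\partial(\lambda p)(y))_{\{j\,\mid\,y_j\ne0\}}$ is a singleton.
\end{assumptionS}

\begin{remark}\label{rem:ass}
Two comments on these assumptions are in order.
\begin{itemize}
\item[1.] Assumption P holds whenever $p(y)=\sum_jp_j(y_j)$. This covers the lasso, and the group lasso with the groups as blocks. It also holds for the exclusive lasso, which is not separable, because $\partial(\|\cdot\|_1^2)(y)=2\|y\|_1\,\partial\|\cdot\|_1(y)$.
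\item[2.] Assumption S is \cite[Assumption 2]{ycst}. It makes $p$ finite away from $0$, hence everywhere by convexity. For a finite convex function $g$, each set $\partial g(y)$ is nonempty and compact. Moreover, for a matrix $G$, a vector $b$ and a differentiable convex function $h$, the subdifferential of $t\mapsto h(t)+g(b+Gt)$ is $\nabla h(t)+G^T\partial g(b+Gt)$ \cite[Theorems 23.4, 23.8 and 23.9]{rock}. The main theorem does not use these facts.
\end{itemize}
\end{remark}

\subsection{The Reduced Problem and the Algorithms}

Let $I\subseteq[k]$ be the set of blocks of $Bx$ that are guessed to vanish. Let $\gamma\subseteq[n]$ index a maximal linearly independent family of columns of $B_{I:}$. Every other column is a unique combination of these, so there is a unique $n\times|\gamma^c|$ matrix $E$ with
\begin{equation}\label{eq:E}
B_{I:}E=0,\qquad E_{\gamma^c:}=\Id .
\end{equation}
Its range is ${\rm Null}(B_{I:})$, and the reduced problem is $\min_tF_\lambda(Et)$. We require the solver to return $x=Et$ and a multiplier $\xi$, indexed by $I^c$, such that
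\begin{equation}\label{eq:solver}
\Delta_I(x,\xi,z):=\|E^T(\nabla f(x)+B_{I^c:}^T\xi)\|^2+\|z_{I^c}-\xi\|^2\le\epsilon^2\qquad\text{for some }z\in C .
\end{equation}
A \emph{lift} of $\xi$ is any $u\in\R^m$ with
\begin{equation}\label{eq:lift}
u_{I^c}=\xi,\qquad (\nabla f(x)+B^Tu)_\gamma=0 .
\end{equation}
Lifts exist because $B_{I\gamma}^T$ has full row rank.

This setting contains that of \cite{ycst}. There $\gamma^c=\alpha\cup\beta$, and $E$ is the substitution $x_\gamma=M_{\gamma\alpha}x_\alpha$. The solver condition \cite[(16)]{ycst} says that the two vectors in \eqref{eq:solver} are $-(\hat\delta_1,\hat\delta_2)$ and $\hat\delta_3$, where $\|\hat\delta_1\|+\|\hat\delta_2\|+\|\hat\delta_3\|\le\epsilon$. It therefore implies \eqref{eq:solver}. The dual vector built in \cite[(9)--(13)]{ycst} is one particular lift.

\begin{algorithm}[H]\small
\caption{AS and EAS for a fixed $\lambda>0$}\label{alg}
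Start from any $I=I^0\subseteq[k]$.
\begin{enumerate}
\item Solve the reduced problem to obtain $(x,\xi)$ satisfying \eqref{eq:solver}.
\item (EAS only.) Optionally form a vector $v\in\R^m$, and return $(x,y,v)$ if $\|R_\lambda(x,y,v)\|\le\epsilon$.
\item Choose a lift $u$ of $\xi$, and return $(x,y,u)$ if $\|R_\lambda(x,y,u)\|\le\epsilon$.
\item Let $J=\{j\in I\mid u_j\notin C_j\}$. If $J\ne\emptyset$, replace $I$ by $I\setminus J$ and go to Step 1.
\item \emph{Original version:} return $(x,y,u)$.\\
\emph{Safeguarded version:} replace $I$ by $\{j\in I\mid r_j=0\}$ and go to Step 1.
\end{enumerate}
\end{algorithm}

Algorithms 1 and 2 of \cite{ycst} are instances of the original version. The latter performs Step 2 from the third iteration on, when the objective value has changed by at most $\epsilon$, with the vector $v$ described in Section \ref{sec:cert}. The safeguard is the sieving rule of \cite{ylst}, applied to the vector $r$ that Step 3 has already computed. Step 5 is reached only after the accuracy test has failed. Hence every original run with an accurate output is also a safeguarded run.

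\subsection{A Residual Inequality and Finite Convergence}

The following inequality compares the full residual with the error of the reduced solve.

\begin{lemma}\label{lem:key}
For all $I$, $x$ and $\xi$, every lift $u$ of $\xi$ and every $z\in C$,
\begin{equation}\label{eq:key}
\|R_\lambda(x,y,u)\|^2\le\Delta_I(x,\xi,z)+\|(z-u)_I\|^2-\|(z-u-r)_I\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $e_\gamma=0$, \eqref{eq:E} gives
\[
\|e\|^2=\|E^Te\|^2=\|E^T(\nabla f(x)+B_{I^c:}^T\xi)\|^2 .
\]
The vectors $z$ and $u+r$ are subgradients of $\lambda p$ at $y$ and $y-r$, respectively. Adding the two subgradient inequalities gives $\langle z-u-r,r\rangle\ge0$, that is,
\[
\|r\|^2\le\|z-u\|^2-\|z-u-r\|^2 .
\]
Add the two displays, use $u_{I^c}=\xi$, and discard the term $-\|(z-u-r)_{I^c}\|^2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $p$ be closed, proper and convex, and let the solver in Step 1 be any method that achieves \eqref{eq:solver}.
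\begin{itemize}
\item[(a)] In either version, AS and EAS stop within $|I^0|+1$ iterations. If they make the same choices in Steps 1 and 3, EAS stops no later than AS.
\item[(b)] Safeguarded AS and EAS return a triple with $\|R_\lambda\|\le\epsilon$.
\item[(c)] Under Assumption P, Step 5 is never reached. Thus the original AS and EAS return a triple with $\|R_\lambda\|\le\epsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that Step 5 is reached, and take $z$ as in \eqref{eq:solver}. The test in Step 3 has failed, so \eqref{eq:key} gives
\begin{equation}\label{eq:strict}
\|(z-u)_I\|>\|(z-u-r)_I\| .
\end{equation}
Hence $r_I\ne0$, and the safeguard removes an index. Every iteration therefore either returns or shrinks $I$. Also, EAS has the same iterates as AS and one more exit. This proves (a). A safeguarded run returns only after passing the accuracy test, which proves (b). Under Assumption P, the equality $J=\emptyset$ lets us replace $z_I$ by $u_I$ without leaving $C$ or changing $\Delta_I$. Then \eqref{eq:strict} reads $0>\|r_I\|$, a contradiction. This proves (c).
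\end{proof}

\begin{remark}
The proof of the main theorem is now complete. We add four comments.
\begin{itemize}
\item[1.] The two displays in the proof of Lemma \ref{lem:key} are classical. The first is the identity behind Wolfe's reduced gradient method (see \cite{lasdon}), and it appears in block form in \cite{ycst}. The second is the firm nonexpansiveness of Moreau's proximal mapping \cite{moreau}. The proof in \cite{ycst} uses only the Lipschitz property, which loses the last term of \eqref{eq:key}. With that term kept, the rule of \cite{ycst} and the rule of \cite{ylst} become the two evident ways, $z_I=u_I$ and $r_I=0$, of violating \eqref{eq:strict}.
\item[2.] The first sentence of (c) is \cite[Theorem 1]{ycst}. The proof given there passes from coordinatewise inclusions to an inclusion in $C$, and so uses Assumption P tacitly. The convergence of EAS is obtained there with the help of the certificate theorem. We did not need that theorem, because $v$ is tested before it is returned.
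\item[3.] Any lift will do. In particular, the projection problem \cite[(13)]{ycst} may be abandoned at any feasible point without affecting the guarantee.
\item[4.] Since $I^0$ is arbitrary, the theorem applies at each parameter of a warm-started solution path.
\end{itemize}
\end{remark}

\subsection{An Optimality Certificate for the Enhanced Technique}\label{sec:cert}

The purpose of Step 2 is to recognize an optimal $x$ early. We now show that \eqref{eq:key} also accounts for this property. Let Assumption S hold and put $\tilde I=\{j\mid y_j=0\}$. All $z\in C$ then have the same part $\theta=z_{\tilde I^c}$. Define $\tilde\gamma$, $\tilde E$ and lifts as before, with $\tilde I$ in place of $I$. The vector $v$ of \cite{ycst} is a lift of $\theta$ that minimizes $\dist(v_{\tilde I},C_{\tilde I})$. A minimizer exists because $C$ is nonempty and compact. Put
\[
H=B_{\tilde I\tilde\gamma}(B_{\tilde I\tilde\gamma}^TB_{\tilde I\tilde\gamma})^{-1},\qquad L=\|H\| .
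\]

\begin{theorem}\label{thm:cert}
Let Assumption S hold, and let $x$ minimize $F_\lambda+\langle\delta,\cdot\rangle$ for some $\delta\in\R^n$. Then
\[
\|R_\lambda(x,y,v)\|\le(\|\tilde E\|^2+L^2)^{1/2}\,\|\delta\| .
\]
If $x$ also solves the reduced problem for some $I$ exactly, then $\|R_\lambda(x,y,v)\|\le L\|\delta\|$.
\end{theorem}

\begin{proof}
Since $B_{\tilde I:}\tilde E=0$, the vector $s=\tilde E^T(\nabla f(x)+B^Tz)$ is the same for all $z\in C$, and $\Delta_{\tilde I}(x,\theta,z)=\|s\|^2$. Dropping the last term of \eqref{eq:key} and minimizing over $z$ gives
\[
\|R_\lambda(x,y,v)\|^2\le\|s\|^2+\dist(v_{\tilde I},C_{\tilde I})^2 .
\]
By Remark \ref{rem:ass}, some $z\in C$ satisfies $\nabla f(x)+B^Tz=-\delta$, so $s=-\tilde E^T\delta$. Adding $H\delta_{\tilde\gamma}$ to $z_{\tilde I}$ turns $z$ into a lift of $\theta$, so the distance is at most $L\|\delta\|$. This proves the first bound. If $x$ minimizes $F_\lambda$ on ${\rm Null}(B_{I:})$, then $I\subseteq\tilde I$, and $t=0$ minimizes $F_\lambda(x+\tilde Et)$. By Remark \ref{rem:ass}, the subdifferential of this function at $0$ is $\{s\}$. Hence $s=0$.
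\end{proof}

In \cite[Theorem 3]{ycst} the constant is $1+2L$. The construction preceding that theorem assumes an exact solve, and in that case Theorem \ref{thm:cert} improves the constant to $L$. For inexact solves the constant $1+2L$ is not valid, as Section \ref{sec:star} shows.

\section{Application to Convex Clustering}

For the model \eqref{eq:cc}, take one block $y_{(i,j)}=X_{:i}-X_{:j}$ for each edge. The regularizer is a sum over blocks, so Assumption P holds for every $q\ge1$. If $q^*$ is the conjugate exponent, Step 4 releases the edges
\[
J=\{(i,j)\in I\mid \|u_{(i,j)}\|_{q^*}>\lambda w_{ij}\}.
\]
By Theorem \ref{thm:main}, the original AS and EAS reach accuracy $\epsilon$ within $|\mathcal E|+1$ reduced solves. The edgewise method of \cite[Section 3]{ycst} thus needs no safeguard.

For $q=2$, Assumption S holds as well. Call the connected components of the graph $([N],\tilde I)$ clusters, and let $\tilde\gamma^c$ consist of the coordinates of one node from each cluster. Then $\tilde E$ copies the value at that node to its whole cluster. The quantity $\|\tilde E\|^2$ in Theorem \ref{thm:cert} is therefore the size of the largest cluster.

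\section{Counterexamples}

\subsection{Necessity of the Product Assumption}

The next result shows that Theorem \ref{thm:main}(c) omits no regularizer for which the theorem of \cite{ycst} is true.

\begin{theorem}\label{thm:sharp}
Let $p$ satisfy Assumption S but not Assumption P. Then there are a strongly convex quadratic $f$, a matrix $B$, a set $I^0$ and a tolerance $\epsilon>0$ for which Algorithms 1 and 2 of \cite{ycst}, with exact reduced solves, return a triple with $\|R_\lambda\|>\epsilon$.
\end{theorem}

\begin{proof}
Choose $y$ and $u\in(C_1\times\dots\times C_k)\setminus C$, and let $I=I^0=\{j\mid y_j=0\}$. By Assumption S, $u_{I^c}=z_{I^c}$ for every $z\in C$. On $\R^m\times\R^m$ define
\[
B(x',x'')=x'-x'',\qquad f(x',x'')=\tfrac12\|x'-y-u\|^2+\tfrac12\|x''+u\|^2 .
\]
At $x=(y,0)$ we have $Bx=y$ and $\nabla f(x)+B^Tu=0$. Hence $\Delta_I(x,u_{I^c},z)=0$, and the exact solve returns $(x,u_{I^c})$. Since $B_{I:}$ has full row rank, $B_{I\gamma}$ is invertible and $u$ is the only lift. We have $J=\emptyset$ by the choice of $u$, and $r\ne0$ because $u\notin C$. Neither algorithm performs Step 2 in its first iteration. For $\epsilon<\|r\|$, both therefore return $(x,y,u)$ in Step 5.
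\end{proof}

These problems have a unique solution for every $\lambda$, so they also satisfy \cite[Assumption 1]{ycst}, which asks for a nonempty compact solution set. For a concrete case, take $\lambda=1$, $p=\|\cdot\|$ on $\R^2$ with scalar blocks, $y=0$ and $u=(1,1)$. This is convex clustering of the two points $\pm(1,1)$, sieved by coordinates instead of by edges. Both coordinates of $u$ lie in $[-1,1]$, but $u$ is outside the unit disc, and the returned residual is $\sqrt2-1$.

\subsection{The Certificate after an Inexact Solve}\label{sec:star}

Take $d=1$, $N=16$, $\lambda=1$ and a star graph with unit weights. With $\mathbf 1$ denoting a vector of ones, let
\[
f(x)=\tfrac12\|x-\mathbf 1\|^2,\qquad (Bx)_j=x_1-x_{j+1}\quad(j\in[15]),\qquad p=\|\cdot\|_1,\qquad \epsilon=12 .
\]
For $I=\{1\}$, the pair $(x,\xi)=(0,0)$ is an admissible solver output in the sense of \cite{ycst}, since its errors add up to $2+\sqrt{14}<\epsilon$. The point $x=0$ minimizes $F_\lambda+\langle\delta,\cdot\rangle$ for $\delta=\mathbf 1$. Here $\tilde I=[15]$, and $\tilde\gamma=\{2,\dots,16\}$ gives $B_{\tilde I\tilde\gamma}=-\Id$. Thus $L=1$ and $\|\delta\|=4=\epsilon/(1+2L)$. However, the only lift is $v=-\mathbf 1$, and the first entry of $\nabla f(0)+B^Tv$ is $-16$. Hence $\|R_\lambda(0,0,v)\|\ge16>\epsilon$.

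\section{Conclusion}

The finite convergence of AS and EAS and the certificate property of EAS all follow from the inequality \eqref{eq:key}. Within the class of regularizers considered in \cite{ycst}, the original algorithms are always accurate exactly when the subdifferentials are products over the sieving blocks. One safeguard removes this restriction. Our bound of $|I^0|+1$ iterations is a worst-case count, and it does not explain the much smaller counts reported in \cite{ycst}.

\end{document}
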